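# RELAXATION METHODS FOR THE MONOTONE COMPLEMENTARITY PROBLEM WITH LIPSCHITZIAN COMPONENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized method of Gauss–Seidel type for the complementarity problem with a monotone map $F$ in $n$ variables. The map need not be affine, differentiable or a gradient. Suppose that each component of $F$ is Lipschitzian with a known modulus $\ell$. If the problem has a solution $\bar z$, the method reduces the root mean square residual to $2\varepsilon\|\bar z\|$ after an expected $(n+n\ell/\varepsilon)^{1+o(1)}$ evaluations of single components. Under the same hypothesis, the bounds known for extragradient and variance reduced methods are of order $n^{3/2}\ell/\varepsilon$. The method also yields a sequence which, with probability one, is bounded exactly when the problem is solvable.

We prove lower bounds for methods that keep a variable at zero until its component has been found nonzero. In this class, and for $\ell/\varepsilon=n^\alpha$ with $0<\alpha<1$, our exponent is optimal, and no method that evaluates all components at each of its points can attain it.

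## § 1. Introduction

Let $F$ map the nonnegative orthant $\mathbb R^n_+$ into $\mathbb R^n$. The complementarity problem NLCP$(F)$ asks for a point $z\ge0$ with $F(z)\ge0$ and $\langle z,F(z)\rangle=0$. It is written LCP$(M,q)$ when $F(x)=Mx+q$. Throughout, $F$ is monotone:

$$\langle F(x)-F(y),\,x-y\rangle\ge0,\qquad \forall x,y\ge0 .$$

For continuous $F$ and $\varepsilon>0$, the Tihonov regularization NLCP$(F+\varepsilon I)$ has exactly one solution $z_\varepsilon$ [Karamardian, 1972]. When NLCP$(F)$ is solvable, $\bar z$ denotes its solution of least norm. We judge a point $x\ge0$ by the residual

$$r(F;x)=\min\{\|u\|:\ u\in\mathbb R^n,\ x \text{ solves NLCP}(F+u)\}.$$

Subramanian [1986] studied fixed point iterations built from the map $x\mapsto(x-\alpha(F(x)+\varepsilon x))_+$. He showed that boundedness of the iterates characterizes solvability. He also reported that these iterations are too slow to be useful, and that SOR methods, which relax one variable at a time, do far better.

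For symmetric $M$, and more generally for gradient maps, the advantage of relaxation is well understood. Its convergence theory goes back to [Cryer, 1971] and [Mangasarian, 1977]. When the variables are taken in random order, the work is governed by constants attached to single coordinates, and the Lipschitz modulus of the whole map plays no role ([Leventhal and Lewis, 2010], [Nesterov, 2012]). We ask whether the same is true of an arbitrary monotone map.

Take the evaluation of one component $F_i(x)$ as the unit of work, and suppose that each $F_i$ is Lipschitzian with modulus $\ell$. The modulus $L$ of $F$ may then be as large as $\sqrt n\,\ell$. The following is known.

Anchored versions of the extragradient method reach a residual $\varepsilon\|\bar z\|$ with $O(nL/\varepsilon)$ units of work ([Korpelevich, 1976], [Cai, Oikonomou and Zheng, 2024]). Variance reduction applies to $F$ written as the average of the maps $nF_ie_i$ ([Alacaoglu and Malitsky, 2022], [Zhou, 2026]). This decomposition has mean square modulus $\sqrt nL$, and the resulting bound is again $O(nL/\varepsilon)$. For affine maps one can do better by sampling the matrix ([Palaniappan and Bach, 2016], [Carmon, Jin, Sidford and Tian, 2019]), but this uses linearity.

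Coordinate methods for nonlinear monotone maps appear in [Kotsalis, Lan and Li, 2022], [Song and Diakonikolas, 2023] and [Diakonikolas, 2024]. The last of these gains when the moduli of the components are very unequal. To our knowledge, none of them improves on $n^{3/2}\ell/\varepsilon$ under the present hypothesis.

Our purpose is to replace $L$ by $\ell$, at the cost of a subpolynomial factor. The expected work becomes $(n+n\ell/\varepsilon)^{1+o(1)}$. If the moduli differ, $\ell$ may be taken to be their root mean square. The method and its analysis occupy § 2. In § 3 we apply it to NLCP$(F)$ and show that a gradient part of $F$ can be accelerated. In § 4 we prove the lower bounds, which give a precise form to Subramanian's comparison of fixed point and relaxation methods.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i^{\rm th}$ unit vector, and $x_+$ has components $\max\{0,x_i\}$. Expectation is denoted by $\mathbb E$. For $N\ge16$ we put

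$$\omega(N)=\exp\big(c\sqrt{\ln N\,\ln\ln N}\,\big)=N^{o(1)},$$

where $c$ is an absolute constant that may increase from one occurrence to the next. Arithmetic is exact, and a biased coin toss counts as one operation. Proofs end with ▮.

## § 2. Relaxation Methods

We first introduce a hypothesis that covers Lipschitzian components, gradients and matrices together.

**2.1. Definition.** *Nonnegative numbers $w_1,\dots,w_n$ are admissible weights for the monotone map $F$ if, for all $i$ and all $x,y\ge0$,*

$$(F_i(x)-F_i(y))^2\le w_i\Big\{\sum_j\min(w_i,w_j)(x_j-y_j)^2+\langle F(x)-F(y),x-y\rangle\Big\}. \tag{2.1}$$

*We write $W=\sum_iw_i$.*

We shall use more than once that, for $s,t\ge0$,

$$s^2\le t^2+st\ \Longrightarrow\ s\le2t. \tag{2.2}$$

For instance, summing (2.1) over $i$ and applying (2.2) shows that $F$ is Lipschitzian with modulus $2W$.

**2.2. Proposition.** *Let $F$ be monotone.*

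(a) *If $F_i$ is Lipschitzian with modulus $\ell_i$ and $\bar\ell=(n^{-1}\sum_i\ell_i^2)^{1/2}>0$, then the weights $w_i=\max\{\bar\ell,\ell_i^2/\bar\ell\}$ are admissible, and $W\le2n\bar\ell$.*

(b) *If $F=\nabla f$, where $f$ is convex and differentiable on $\mathbb R^n$ and $|\partial_if(x+te_i)-\partial_if(x)|\le L_i|t|$ for all $x,t,i$, then the weights $w_i=L_i$ are admissible.*

(c) *If $F(x)=Kx$, where $K$ is skew-symmetric with rows of norms $\kappa_1,\dots,\kappa_n$, then there are admissible weights with $W\le2\sum_i\kappa_i$.*

(d) *If $w$ and $w'$ are admissible for the monotone maps $F$ and $F'$, then $w+w'$ is admissible for $F+F'$.*

*Proof.* Part (a) holds because $w_i\min(w_i,w_j)\ge w_i\bar\ell\ge\ell_i^2$.

For (b), fix $y$ and let $\beta(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For every $t$ we have $0\le\beta(x+te_i)\le\beta(x)+t\,\partial_i\beta(x)+L_it^2/2$. Hence

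$$(\partial_i\beta(x))^2\le2L_i\,\beta(x). \tag{2.3}$$

Add to this the same inequality with $x$ and $y$ interchanged.

For (c), put
$$w_i=\kappa_i+\sum_{j:\,0<\kappa_j\le\kappa_i}K_{ij}^2/\kappa_j .$$
Column $j$ of $K$ has norm $\kappa_j$, so $W\le2\sum_i\kappa_i$. Summing over those $j$ with $K_{ij}\ne0$, we have
$$\sum_j\frac{K_{ij}^2}{\min(w_i,w_j)}\le\sum_j\frac{K_{ij}^2}{\min(\kappa_i,\kappa_j)}\le w_i .$$
The Cauchy–Schwarz inequality now gives (2.1).

For (d), let $Q$ and $Q'$ be the two expressions in braces in (2.1). Then $(\sqrt{w_iQ}+\sqrt{w_i'Q'})^2\le(w_i+w_i')(Q+Q')$, and a sum of minima is at most the minimum of the sums. ▮

Call a pair of real numbers $(s,g)$ *complementary* if $s\ge0$, $g\ge0$ and $sg=0$. Any two complementary pairs satisfy

$$(g-g')(s-s')\le0. \tag{2.4}$$

To measure the failure of complementarity we use the regularized gap function of [Fukushima, 1992]. For $a>0$, $s\ge0$ and real $g$, let

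$$\varphi(a;s,g)=\max_{t\ge0}\,\{2g(s-t)-a(s-t)^2\}.$$

**2.3. Lemma.** (i) *The maximum is attained at $t=(s-g/a)_+$. This is the only $t$ that is complementary to $g'=g+a(t-s)$, and*
$$\varphi(a;s,g)=a(s-t)^2+2g's .$$
*In particular, $\varphi(a;s,g)=0$ if $(s,g)$ is complementary.*

(ii) *As a function of $g$, $\sqrt{\varphi(a;s,g)}$ is Lipschitzian with modulus $1/\sqrt a$.*

(iii) *If $0<p\le1$, then $p\,\varphi(a;s,g)\le\varphi(a/p;s,g)\le\varphi(a;s,g)$.*

*Proof.* Part (i) is the optimality condition for the maximum, followed by substitution. For (ii), the derivative of $\varphi$ in $g$ is $2(s-t)$, whose absolute value is at most $2\sqrt{\varphi/a}$ by (i). For the first inequality in (iii), use the trial point $(1-p)s+pt$. The second is clear. ▮

Fix $\varepsilon>0$ and admissible weights for $F$, and set

$$\begin{gathered}N=\max\{16,\ n+W/\varepsilon\},\qquad \nu=\max\{8,\sqrt{\ln N\,\ln\ln N}\},\qquad p=e^{-\nu},\\ \eta=\frac p8,\qquad\delta=\frac{p^2}{256\,n},\qquad T=\Big\lceil\frac4p\ln\frac1{p\delta}\Big\rceil .\end{gathered} \tag{2.5}$$

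Let $h_i$ be the least integer $h\ge0$ with $w_i\le\eta\varepsilon p^{-h}$. For each *level* $k=0,1,\dots$ put

$$a_i^k=\varepsilon p^{-\min(k,h_i)},\qquad\|v\|_k^2=\sum_ia_i^kv_i^2 .$$

The index $i$ is *light* at level $k$ if $h_i\le k$, and *heavy* otherwise. Thus $a_i^{k+1}=a_i^k$ for a light index and $a_i^{k+1}=a_i^k/p$ for a heavy one.

If $i$ is light at level $k$, then $w_i\le\eta a_i^k$, and $\min(w_i,w_j)\le\eta\varepsilon p^{-\min(h_i,h_j)}\le\eta a_j^k$ for every $j$. For such $i$, (2.1) therefore gives

$$(F_i(x)-F_i(y))^2\le\eta a_i^k\big\{\eta\|x-y\|_k^2+\langle F(x)-F(y),x-y\rangle\big\}. \tag{2.6}$$

**2.4. Definition.** *A subproblem of level $k$ at a point $x\ge0$ is given by an index set $A$ and numbers $b_i$, $i\in A$. Put*
$$G_i(y)=F_i(y)+a_i^ky_i+b_i,\qquad i\in A.$$
*The subproblem asks for a point $y\ge0$, equal to $x$ outside $A$, such that $(y_i,G_i(y))$ is complementary for all $i\in A$. Its gap is*
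$$\Gamma(y)=\sum_{i\in A}\varphi(a_i^k;y_i,G_i(y)).$$

A subproblem is strongly monotone in its free variables, so it has a unique solution $z$. Let $y\ge0$ agree with $x$ outside $A$. Taking $t=z_i$ in the definition of $\varphi$ and using $G_i(z)(y_i-z_i)\ge0$, we get

$$\Gamma(y)\ge2\sum_{i\in A}G_i(y)(y_i-z_i)-\|y-z\|_k^2\ge\|y-z\|_k^2+2\langle F(y)-F(z),y-z\rangle. \tag{2.7}$$

A *child* of the subproblem at $x$ is formed as follows. Let $B$ contain every heavy index of $A$, and each light index of $A$ independently with probability $p$. Write $a_i=a_i^k$ and $a_i'=a_i^{k+1}$. The child is the subproblem of level $k+1$ at $x$ with index set $B$ and functions

$$G_i'(y)=G_i(y)+(a_i'-a_i)(y_i-x_i),\qquad i\in B. \tag{2.8}$$

Denote its gap by $\Gamma'$ and its solution by $x^B$. Define

$$V(y)=\sum_{i\in A\text{ light}}p\,\varphi(a_i';y_i,G_i(y))+\sum_{i\in A\text{ heavy}}\varphi(a_i';y_i,G_i(y)).$$

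Since $G_i'(x)=G_i(x)$, and by Lemma 2.3 (iii),

$$\mathbb E\,\Gamma'(x)=V(x),\qquad p\,\Gamma\le V\le\Gamma. \tag{2.9}$$

Solving the child disturbs the components that were left out of $B$. A direct estimate of this disturbance would bring in the modulus of the whole map. The next lemma avoids it by comparing each omitted index with what would have happened had it been included.

**2.5. Lemma.** *Let $d=x^B-x$ and*
$$U=\sum_{i\in A\setminus B}p\,\varphi(a_i;x_i,G_i(x^B))+\sum_{i\in A\text{ heavy}}(1-p)^2a_i'd_i^2 .$$
*Then $\mathbb EU\le(1-p/2)V(x)$.*

*Proof.* For $i\in B$ put

$$\sigma_i=a_i'd_i^2-2G_i'(x^B)d_i=a_i'd_i^2+2G_i'(x^B)x_i\ \ge\ a_i'd_i^2 .$$

Monotonicity of $F$ gives $\sum_{i\in B}(G_i'(x^B)-G_i'(x))d_i\ge\|d\|_{k+1}^2$. Hence

$$\sum_{i\in B}\sigma_i\le\sum_{i\in B}\{-2G_i'(x)d_i-a_i'd_i^2\}\le\Gamma'(x). \tag{2.10}$$

Now let $i\in B$ be light, so that $a_i'=a_i$ and $G_i'=G_i$. Put $C=B\setminus\{i\}$, and let $x^C$ solve the child with index set $C$. Write

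$$v=x^B-x^C,\qquad u=F(x^B)-F(x^C).$$

Then $v$ vanishes outside $B$, and $v_i=d_i$. For $j\in C$ the function $G'_j$ is the same in both children, so (2.4) gives $(u_j+a_j'v_j)v_j\le0$. Summing over $C$, we obtain

$$\langle u,v\rangle+\sum_{j\in C}a_j'v_j^2\le u_id_i .$$

Since $\eta\le1$, it follows that $\eta\|v\|_{k+1}^2+\langle u,v\rangle\le\eta a_id_i^2+u_id_i$. By (2.6) at level $k+1$,
$$u_i^2\le(\eta a_id_i)^2+\eta a_i|d_i|\,|u_i| ,$$
and (2.2) yields $|u_i|\le2\eta a_i|d_i|$.

Let $g=G_i(x^B)-a_id_i$. Lemma 2.3 (i), with $t=x_i^B$, shows that $\varphi(a_i;x_i,g)=\sigma_i$. Also $G_i(x^C)=g-u_i$, because $x_i^C=x_i$. By Lemma 2.3 (ii),

$$\varphi(a_i;x_i,G_i(x^{B\setminus\{i\}}))\le\big(\sqrt{\sigma_i}+2\eta\sqrt{a_i}\,|d_i|\big)^2\le(1+2\eta)^2\sigma_i . \tag{2.11}$$

For each light $i\in A$, the event $i\in B$ is independent of the set $B\setminus\{i\}$. Therefore

$$\begin{aligned}p\,\mathbb E\big[1_{i\notin B}\,\varphi(a_i;x_i,G_i(x^B))\big]&=(1-p)\,\mathbb E\big[1_{i\in B}\,\varphi(a_i;x_i,G_i(x^{B\setminus\{i\}}))\big]\\&\le(1-p)(1+p/4)^2\,\mathbb E[1_{i\in B}\,\sigma_i].\end{aligned}$$

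Here $(1-p)(1+p/4)^2\le1-p/2$. Each heavy term of $U$ is also at most $(1-p/2)\sigma_i$. Adding these estimates and using (2.10) and (2.9) proves the lemma. ▮

The method applies this step recursively.

**2.6. Algorithm.** To *relax* a subproblem with index set $A$, modify the current point $x$ as follows.

(1) If $A$ is empty, do nothing.

(2) If $A$ consists of a single light index $i$, repeat $T$ times the step
$$x_i\leftarrow\big(x_i-G_i(x)/a_i^k\big)_+ .$$

(3) Otherwise repeat $T$ times: form a child at the current point, with fresh coin tosses, and relax it.

Only (2) evaluates $F$ or changes $x$, and it is a projected relaxation of one variable. The recursion decides the order of these steps and the centres of their regularizing terms.

**2.7. Theorem.** *Let $F$ be monotone with known admissible weights $w_i$. Let $\varepsilon>0$, $0<\theta\le1/2$ and $x^0\ge0$, and let $N$ be as in* (2.5). *Algorithm* 2.6, *repeated and combined with two projection steps, produces a point $x\ge0$ such that*

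$$\varepsilon^2\,\mathbb E\|x-z_\varepsilon\|^2\le\mathbb E\,r(F+\varepsilon I;x)^2\le\theta\,\varepsilon^2\|x^0-z_\varepsilon\|^2 . \tag{2.12}$$

*For each $i$, the expected number of evaluations of $F_i$ is at most*
$$(1+w_i/\varepsilon)\,\omega(N)\ln(1/\theta).$$
*The expected number of all other operations is at most $N\omega(N)\ln(1/\theta)$.*

*Proof.* Call the subproblem of level $0$ with $A=\{1,\dots,n\}$ and $b=0$ the *root*. It is NLCP$(F+\varepsilon I)$.

We first estimate the cost of relaxing the root once. The index sets do not depend on the values of $F$. We may therefore draw them in advance on an infinite tree in which every node has $T$ children. Put $m_i=p^{-h_i}$. Index $i$ belongs to a given node of depth $k$ with probability $\min\{1,m_ip^k\}$, independently of the other indices. By the choice of $h_i$,

$$m_i\le8p^{-2}(1+w_i/\varepsilon),\qquad\sum_im_i\le8p^{-2}N .$$

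Let $D$ be the least integer with $p^D\sum_im_i\le1$. Then $\max_ih_i\le D\le4+(\ln N)/\nu$. Since $\nu\ge8$ and $\ln N\le\nu^2$, we also have

$$2\le Tp\le4\nu^2+12\nu+23\le6\nu^2,\qquad Tp^2\le6\nu^2e^{-\nu}\le\tfrac12 .$$

At a depth $k\ge D$ all indices are light, so a node calls its children only if it has at least two indices. Thus a given node of depth $k+1$ is called and contains $i$ with probability at most
$$m_ip^{k+1}\sum_{j\ne i}m_jp^k\le m_ip^{k+1}p^{k-D}.$$
The expected number of calls whose index set contains $i$ is consequently at most

$$m_i\sum_{k=0}^{D}(Tp)^k+m_i\sum_{k\ge D}(Tp)^{k+1}p^{k-D}\le3m_i(Tp)^{D+1}.$$

In particular, the algorithm stops with probability one.

Apart from the work of its children, a call with nonempty index set $A$ uses $O(T|A|)$ operations. It evaluates $F_i$ at most $T$ times, and only if $i\in A$. Moreover $T=e^{O(\nu)}$ and
$$(D+1)\ln(Tp)\le\big(5+(\ln N)/\nu\big)\ln(6\nu^2)=O(\nu).$$
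So, in expectation, one relaxation of the root evaluates $F_i$ at most $(1+w_i/\varepsilon)\omega(N)$ times and uses at most $N\omega(N)$ other operations.

Next we show that one relaxation of the root satisfies

$$\mathbb E\,\Gamma(\text{output})\le\delta\,\Gamma(\text{input}). \tag{2.13}$$

Modify the algorithm so that every call at some level $k_0$ returns the exact solution of its subproblem. With probability one the output is unchanged for all large $k_0$. By Fatou's lemma it suffices to prove (2.13) for every call of the modified algorithm. We use downward induction on the level. There is nothing to prove at level $k_0$ or in case (1).

In case (2), let one step change $x_i$ by $d$ and $F_i$ by $u$. Lemma 2.3 (i) gives $a_id^2\le\Gamma(x)$, while (2.6) and (2.2) give $|u|\le2\eta a_i|d|$. The new $x_i$ is complementary to $G_i(x)+a_id$, and the new value of $G_i$ differs from this number by $u$. By Lemma 2.3 (ii), the new gap is at most $u^2/a_i\le4\eta^2\Gamma(x)$. Since $(4\eta^2)^T\le e^{-T}\le\delta$, (2.13) follows.

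In case (3), consider one child, formed at $x$. Let $y$ be the point it returns, and put $\gamma=\Gamma'(y)$. By the induction hypothesis and (2.9), $\mathbb E\gamma\le\delta V(x)$. By (2.7),
$$\|y-x^B\|_{k+1}^2+2\langle F(y)-F(x^B),y-x^B\rangle\le\gamma .$$
Write $\varphi_i=\varphi(a_i';y_i,G_i(y))$ and $d=x^B-x$. There are three kinds of index.

If $i\in A\setminus B$, then $y_i=x_i^B=x_i$, and (2.6) gives $(F_i(y)-F_i(x^B))^2\le a_i\gamma$. By Lemma 2.3 (ii),
$$\sqrt{\varphi_i}\le\sqrt{\varphi(a_i;x_i,G_i(x^B))}+\sqrt\gamma .$$

If $i\in B$ is light, then $\varphi_i$ is a term of $\Gamma'(y)$, so $\varphi_i\le\gamma$.

If $i$ is heavy, then $G_i(y)=G_i'(y)-(1-p)a_i'(y_i-x_i)$ by (2.8). Hence
$$\sqrt{\varphi_i}\le\sqrt\gamma+(1-p)\sqrt{a_i'}\,|y_i-x_i|\le(1-p)\sqrt{a_i'}\,|d_i|+2\sqrt\gamma .$$

The triangle inequality now gives $\sqrt{V(y)}\le\sqrt U+2\sqrt{n\gamma}$. By Minkowski's inequality and Lemma 2.5,

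$$\sqrt{\mathbb EV(y)}\le\Big(1-\frac p4+2\sqrt{n\delta}\Big)\sqrt{V(x)}=\Big(1-\frac p8\Big)\sqrt{V(x)} .$$

The function $V$ is the same for all $T$ children. So by (2.9) the expected gap is multiplied by at most $p^{-1}e^{-pT/4}\le\delta$. This proves (2.13).

It remains to pass from the gap to (2.12). Let $G=F+\varepsilon I$, which is monotone and Lipschitzian with modulus $\Lambda=2W+\varepsilon\le2N\varepsilon$. For $y\ge0$, the *projection step* is $y'=(y-G(y)/\Lambda)_+$. It fixes $z_\varepsilon$, and monotonicity gives $\|y'-z_\varepsilon\|\le\sqrt2\,\|y-z_\varepsilon\|$. The vector $y'$ is componentwise complementary to $G(y)+\Lambda(y'-y)$. Therefore

$$r(G;y')\le2\Lambda\|y'-y\|\le5\Lambda\|y-z_\varepsilon\| . \tag{2.14}$$

For the root, (2.7) and Lemma 2.3 (i), (ii) give
$$\varepsilon\|y-z_\varepsilon\|^2\le\Gamma(y)\le r(G;y)^2/\varepsilon .$$
This contains the first inequality of (2.12). Now take a projection step from $x^0$, relax the root $J$ times, and take another projection step. The result satisfies
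$$\mathbb E\,r(G;x)^2\le\delta^J(10N)^4\,\varepsilon^2\|x^0-z_\varepsilon\|^2 .$$
It suffices to take $J=\lceil\ln((10N)^4/\theta)\rceil$. The factor $\ln N$ in the cost is absorbed by $\omega(N)$. ▮

**2.8. Remark.** Exchanging an omitted index with an included one, as in Lemma 2.5, is the device behind the sampling lemma of [Gärtner and Welzl, 2001] and the stability bounds of [Bousquet and Elisseeff, 2002]. The term added in (2.8) is a proximal term. Recursive solution of sampled subproblems is familiar from solvers for linear equations [Spielman and Teng, 2004].

## § 3. Application to NLCP(F)

Theorem 2.7 can take the place of the inner contraction in the two-step process of [Subramanian, 1986, Theorem 2.4].

**3.1. Theorem.** *Let $F$ be monotone with known admissible weights.*

(a) *Suppose that* NLCP$(F)$ *is solvable. For any $\varepsilon>0$, Theorem* 2.7 *with $x^0=0$ and $\theta=1/4$ gives a point $x$ with*
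$$\big(\mathbb E\,r(F;x)^2\big)^{1/2}\le2\varepsilon\|\bar z\| . \tag{3.1}$$
*The expected number of component evaluations and other operations is $(n+W/\varepsilon)^{1+o(1)}$. If each $F_i$ is Lipschitzian with known modulus $\ell_i$, this is at most $(n+n\bar\ell/\varepsilon)^{1+o(1)}$ for the weights of Proposition* 2.2 (a).

(b) *For $k=1,2,\dots$, let $x^k$ be given by Theorem* 2.7 *with starting point $0$, $\varepsilon=2^{-k}$ and $\theta=\varepsilon^4$. With probability one, $\{x^k\}$ is bounded if and only if* NLCP$(F)$ *is solvable, and then $x^k\to\bar z$.*

*Proof.* We recall the behaviour of $z_\varepsilon$; see [Brézis, 1973]. If $z$ solves NLCP$(F)$, then (2.4) and monotonicity give $\langle z_\varepsilon,z_\varepsilon-z\rangle\le0$, so $\|z_\varepsilon\|\le\|z\|$. By continuity, every limit point of $z_\varepsilon$ as $\varepsilon\to0$ is a solution. Hence $z_\varepsilon\to\bar z$ in the solvable case, and $\|z_\varepsilon\|\to\infty$ otherwise. In both cases
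$$\varepsilon\|z_\varepsilon\|^2=-\langle F(z_\varepsilon),z_\varepsilon\rangle\le\|F(0)\|\,\|z_\varepsilon\| .$$

For (a), apply (2.12) and Minkowski's inequality to
$$r(F;x)\le r(F+\varepsilon I;x)+\varepsilon\|x-z_\varepsilon\|+\varepsilon\|z_\varepsilon\| .$$

For (b), (2.12) gives $\mathbb E\|x^k-z_{2^{-k}}\|^2\le4^{-k}\|F(0)\|^2$. These bounds are summable, so $x^k-z_{2^{-k}}\to0$ with probability one. ▮

When a gradient part of $F$ can be evaluated separately, it enters the cost only through a square root. The outer iteration below is an implicit form of Nesterov's acceleration; compare [Chen, Lan and Ouyang, 2017].

**3.2. Theorem.** *Let $F=\nabla f+H$, where $f$ is as in Proposition* 2.2 (b) *with known $L_i$ of sum $\mathcal L>0$, and $H$ is monotone with known admissible weights of sum $W$. Let $\varepsilon$, $\theta$ and $x^0$ be as in Theorem* 2.7, *and put*
$$N_1=\max\{16,\ n+\sqrt{n\mathcal L/\varepsilon}+W/\varepsilon\}.$$
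*Then a point satisfying* (2.12) *can be found with an expected number of at most $N_1\omega(N_1)\ln(1/\theta)$ evaluations of components of $\nabla f$ and of $H$.*

*Proof.* Let $z=z_\varepsilon$ and $\tau=\min\{1,\sqrt{n\varepsilon/\mathcal L}\}$. Put

$$\beta(y)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle,\qquad P(x,y)=\beta(y)+\tfrac\varepsilon2\|x-z\|^2 .$$

Given $x,y\ge0$, write $y(u)=(1-\tau)y+\tau u$, and let $u^*$ solve the complementarity problem for the map

$$u\mapsto\nabla f(y(u))+H(u)-\frac{\varepsilon(1-\tau)}\tau x+\frac\varepsilon\tau u . \tag{3.2}$$

By (2.4) and the monotonicity of $H$,

$$\langle\nabla\beta(y(u^*)),\tau(u^*-z)\rangle+\varepsilon\tau\|u^*-z\|^2+\varepsilon(1-\tau)\langle u^*-x,u^*-z\rangle\le0 .$$

Since $\tau(u^*-z)=y(u^*)-y(z)$, convexity shows that the first term is at least $\beta(y(u^*))-(1-\tau)\beta(y)$. Also $2\langle u^*-x,u^*-z\rangle\ge\|u^*-z\|^2-\|x-z\|^2$. Hence

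$$P(u^*,y(u^*))\le(1-\tau)P(x,y).$$

In particular $\|x-u^*\|\le\|x-z\|+\|u^*-z\|\le3\sqrt{P(x,y)/\varepsilon}$.

Apply Theorem 2.7 to (3.2), with regularization parameter $\varepsilon/\tau$, starting point $x$, and $\tau^2/(144n)$ in place of $\theta$. By Proposition 2.2 (b), (d), the weights $\tau L_i+w_i$ are admissible. The expected cost is at most $\tau N_1\omega(N_1)$, because $1/\tau\le N_1$ and
$$n+\frac\tau\varepsilon(\tau\mathcal L+W)\le2n+\frac{\tau W}\varepsilon\le2\tau N_1 .$$

Call the result $x^+$, and put $y^+=y(x^+)$. By (2.3), $\sqrt\beta$ is Lipschitzian with modulus $\sqrt{\mathcal L/2}$. So $u\mapsto\sqrt{P(u,y(u))}$ is Lipschitzian with modulus $\sqrt{(\tau^2\mathcal L+\varepsilon)/2}\le\sqrt{n\varepsilon}$. Therefore

$$\sqrt{\mathbb EP(x^+,y^+)}\le\Big(1-\frac\tau2+\frac\tau4\Big)\sqrt{P(x,y)} .$$

Start from $x=y=x^0$, where $P\le\frac12(\mathcal L+\varepsilon)\|x^0-z\|^2$. Finish with a projection step (2.14), for which $\Lambda=2(\mathcal L+W)+\varepsilon$. Since $(\mathcal L+W)/\varepsilon\le2N_1^2$, (2.12) holds after $O(\tau^{-1}\ln(N_1/\theta))$ iterations. ▮

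**3.3. Corollary.** *Let $M$ be positive semidefinite, with symmetric part $S$ and skew-symmetric part $K$, and let $\kappa_i$ be the norm of row $i$ of $K$. If* LCP$(M,q)$ *is solvable, then* (3.1) *can be attained with an expected*
$$\Big(n+\sqrt{n\operatorname{tr}(M)/\varepsilon}+\sum_i\kappa_i/\varepsilon\Big)^{1+o(1)}$$
*inner products with rows of $S$ and $K$.*

*Proof.* Take $f(x)=\frac12\langle x,Sx\rangle$, $L_i=M_{ii}$ and $H(x)=Kx+q$. Use Proposition 2.2 (c) and Theorem 3.2 (or Theorem 2.7 if $S=0$), and conclude as in Theorem 3.1 (a). ▮

## § 4. Comparison with Fixed Point Methods

We use the chain argument of [Nemirovski and Yudin, 1983], with the terminology of [Carmon, Duchi, Hinder and Sidford, 2020].

**4.1. Definition.** *A method, deterministic or randomized, is zero-respecting if the following holds at its output and at every point $x$ where it evaluates a component of $F$: $x_i=0$ unless an earlier evaluation of $F_i$ returned a nonzero value. It is simultaneous if it evaluates all $n$ components at each point where it evaluates any.*

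Started at $0$, the iterations of [Subramanian, 1986] are zero-respecting and simultaneous, whatever step sizes, regularization parameters and summability matrix are used. So are the extragradient method and its anchored versions. The method of Theorem 3.1 is zero-respecting, since $x_i$ and $b_i$ stay at zero as long as $F_i$ returns zero.

**4.2. Theorem.** *Consider solvable monotone problems* LCP$(M,q)$ *in $n$ variables in which every row of $M$ has norm at most $1$. Let $m\ge2$ be even.*

(a) *If $m\le n$, there is such a problem on which every zero-respecting simultaneous method using fewer than $nm$ component evaluations returns a point with*
$$r(F;x)\ge\sqrt{\frac n{2m}}\cdot\frac{\|\bar z\|}m .$$

(b) *If $m\le n/2$, then for every zero-respecting method using at most $nm/16$ component evaluations there is such a problem on which, with probability at least $1/2$,*
$$r(F;x)\ge\frac{\|\bar z\|}m .$$

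*Proof.* Define $\Phi:\mathbb R^m\to\mathbb R^m$ by

$$\Phi_1(t)=t_2-1,\qquad\Phi_j(t)=t_{j+1}-t_{j-1}\quad(1<j<m),\qquad\Phi_m(t)=t_m-t_{m-1}.$$

The quadratic form of its matrix is $t_m^2$, so $\Phi$ is monotone, and it vanishes at $(1,\dots,1)$. Its components of odd index add up to $t_m-1$. Hence

$$t_m=0\ \Longrightarrow\ \|(-\Phi(t))_+\|\ge\sqrt{2/m}. \tag{4.1}$$

Choose $m$ disjoint groups of $k$ indices each, and let $t_j$ be the mean of $x$ over group $j$. Put $F_i(x)=\sqrt{k/2}\;\Phi_j(t)$ for $i$ in group $j$, and $F_i=0$ for the remaining indices. This map is affine and monotone, its rows have norm at most $1$, and $\|\bar z\|\le\sqrt{mk}$. If $x\ge0$ vanishes on group $m$, then (4.1) gives

$$r(F;x)\ge\|(-F(x))_+\|\ge\frac k{\sqrt m}\ge\frac{\sqrt k\,\|\bar z\|}m . \tag{4.2}$$

Moreover, if $x$ is supported on the first $j\ge0$ groups, then $F(x)$ is supported on the first $j+1$.

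For (a), take $k=\lfloor n/m\rfloor\ge n/(2m)$. The method evaluates $F$ at no more than $m-1$ points, so its output vanishes on group $m$. Now apply (4.2).

For (b), take $k=1$, and let the groups be distinct indices $\pi_1,\dots,\pi_m$ chosen uniformly at random. Fix the coin tosses of the method. Say that $\pi_j$ is *found* when $F_{\pi_j}$ first returns a nonzero value. The indices can only be found in order. Let phase $j$ consist of the evaluations after $\pi_{j-1}$ is found (from the start, if $j=1$), up to and including the one that finds $\pi_j$.

Until $F_{\pi_j}$ is first evaluated in phase $j$, all answers are determined by $\pi_1,\dots,\pi_{j-1}$. Given these, $\pi_j$ is uniform on more than $n/2$ indices. So phase $j$ is completed in at most $n/8$ evaluations with probability at most $1/4$. The expected number of such short phases is thus at most $m/4$.

If $\pi_m$ is found within $nm/16$ evaluations, at least $m/2$ phases are short. By Markov's inequality this has probability at most $1/2$. Otherwise (4.2) applies. Averaging over the coin tosses, we conclude that some fixed choice of $\pi_1,\dots,\pi_m$ has the required property. ▮

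**4.3. Remarks.** 1. Let $\ell=1$ and $\varepsilon=n^{-\alpha}$ with $0<\alpha<1$, and ask for a residual $O(\varepsilon\|\bar z\|)$ with probability $2/3$. By Theorem 3.1 and Markov's inequality, $n^{1+\alpha+o(1)}$ component evaluations suffice. By Theorem 4.2, every zero-respecting method needs at least a constant times $n^{1+\alpha}$. If it is also simultaneous, it needs at least a constant times $n^{1+\alpha+(1-\alpha)/3}$.

2. We have not proved lower bounds for methods that are not zero-respecting. When $\ell/\varepsilon$ is much larger than $n$, cutting plane methods use fewer evaluations than ours. For pure gradient maps Theorem 3.2 is no improvement on accelerated coordinate descent ([Lee and Sidford, 2013], [Allen-Zhu, Qu, Richtárik and Yuan, 2016]). Its content is that a nonlinear monotone term may be added.

3. The factor $\omega(N)$ is large for problems of practical size, and we make no computational claim for the parameters (2.5). It arises because Lemma 2.5 needs $\eta$ to be of the order of $p$, while each level of the recursion costs a logarithmic factor. We do not know whether it can be replaced by a power of $\ln N$.
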